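# Convolutional Energy-based GANs: Exact Recovery and a Doubly Exponential Precision Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study energy-based GANs whose discriminator is a zero-padded convolutional auto-encoder, with the Euclidean norm of the reconstruction error as its energy. The images are $n\times n$, the receptive field has radius $r$, and neither the generator nor the number of channels is restricted. We show that, for data with a density, a $3\times3$ receptive field already forces every Nash equilibrium to reproduce the data distribution. We then show how little of this survives approximation. Suppose the images contain a $k\times k$ texture, meaning a radius-$r$ local function of i.i.d. noise, and $k/r$ exceeds an absolute constant. Then a generator that replaces most of the texture by periodic wallpaper is in equilibrium up to an error of $\exp(-e^{ck/r})$. The double exponential is the right order. For white noise and $3\le 2r+1<n$, the precision $\varepsilon^*$ that guarantees a small fixed distance to the data satisfies $\log\log(1/\varepsilon^*)=\Theta(n/r+\log n)$.

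## 1 Introduction

### 1.1 Energy-based GANs

In the energy-based GAN (EBGAN) of Zhao, Mathieu & LeCun (2017), the discriminator lowers the energy of real images and raises that of generated images up to a margin. The generator seeks low energy. Their Theorem 1 states that the generator reproduces the data at every Nash equilibrium. Its proof lets the discriminator choose the energy of each image separately.

### 1.2 Convolutional auto-encoders

The high-resolution experiments of that paper use a far more constrained energy, $\|Dec(Enc(x))-x\|$ for a fully convolutional auto-encoder. In the $256\times256$ model, each reconstructed pixel depends on a window less than 100 pixels wide. The energy is therefore the square root of a sum of local terms, and no number of channels changes this.

One might expect such a discriminator to enforce only patch statistics. This is correct for the squared error. The square root changes the answer.

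### 1.3 Equilibria of convolutional EBGANs

We determine how far the optimality theorem extends to this architecture when the channels are unlimited. Our contributions are:

- A proof that exact equilibria recover any data distribution with a density, at every resolution, with a $3\times3$ receptive field.
- A quantitative version, for data whose pixel values rarely nearly coincide, which requires doubly exponential precision.
- A lower bound for data containing a sufficiently large texture: a wallpaper generator is in equilibrium up to a doubly exponentially small error.
- Matching bounds on $\log\log(1/\varepsilon^*)$ for white noise, for every receptive field of width at least 3 that is narrower than the image.

## 2 The Convolutional EBGAN Model

An image is a point $x\in(0,1]^{n\times n}$, where $n\ge2$, and $d=n^2$ is its number of pixels. Outside the image we set $x_u=0$. For $r\ge1$, the patch at $u$ is $x[u]=(x_{u+w})_{\|w\|_\infty\le r}$.

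A convolutional auto-encoder of radius $r$ reconstructs pixel $u$ as $\mathrm{rec}(x[u])$. We allow any bounded Borel function $\mathrm{rec}$, so the available energies form the class

$$\mathcal D_r=\Big\{D(x)=\Big(\sum_u f(x[u])\Big)^{1/2}\;:\; f\ge0\text{ bounded and Borel}\Big\}.$$

This class contains the nonnegative constants and is closed under positive scaling. ReLU networks are dense in $L^2$ of any patch distribution, so a deviation that is profitable in $\mathcal D_r$ can also be made by a finite network.

### 2.1 Objective functional

Let $p$ be the data distribution. We identify the generator with its output distribution $q$, which is arbitrary and need not have a density. For a margin $m>0$, the discriminator and the generator respectively minimize

$$V(q,D)=\mathbb E_pD+\mathbb E_q[m-D]^+,\qquad U(q,D)=\mathbb E_qD .$$

A pair $(q,D^*)$ is an *$\varepsilon$-equilibrium* if neither player can lower its loss by more than $\varepsilon m$. Nash equilibria are the case $\varepsilon=0$. We write $\nu(g)=\mathbb E_qg-\mathbb E_pg$.

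**Lemma 1.** *(a) At an $\varepsilon$-equilibrium, $\nu(D)\le2\varepsilon\|D\|_\infty$ for all $D\in\mathcal D_r$.*

*(b) If $\mathbb E_qD\le(1+\varepsilon)\mathbb E_pD$ for all $D\in\mathcal D_r$, then $q$ and any constant energy in $[0,m]$ form an $\varepsilon$-equilibrium.*

*Proof.* We always have $V(q,D)\ge m-\nu(D)$, with equality when $D\le m$.

(a) The generator could switch to $p$, so $\nu(D^*)\le\varepsilon m$ and $V(q,D^*)\ge m-\varepsilon m$. Hence $V(q,D)\ge m-2\varepsilon m$ for every $D$. Now scale $D$ so that $\|D\|_\infty=m$.

(b) A constant energy in $[0,m]$ leaves the generator indifferent and gives $V=m$. A deviation with $\mathbb E_pD\ge m$ has $V\ge m$. Any other deviation has $\nu(D)\le\varepsilon m$. ∎

The inequality in (a) is one-sided, since $m-D$ need not belong to $\mathcal D_r$.

### 2.2 Optimality of the solution

We measure accuracy by the Prokhorov distance $\mathrm{dist}(p,q)$. It is the infimum of those $\delta$ for which $p$ and $q$ can be coupled so that, with probability at least $1-\delta$, all corresponding pixels differ by at most $\delta$.

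Let $\omega(\eta)$ be the probability under $p$ that some two pixels of the image have values within $\eta$ of each other. If $p$ has a density, then $\omega(0)=0$.

**Theorem 1.** *Let $r\ge1$ and $\omega(0)=0$. Nash equilibria exist, and all of them have $q=p$.*

**Theorem 2.** *Suppose $\omega(\eta)\le\kappa\eta$ for all $\eta>0$, and let $0<\delta\le1/2$. Every $\varepsilon$-equilibrium with*

$$\varepsilon\le(\delta/\kappa)^{40\,n^2\,4^{\lceil n/r\rceil}}$$

*has $\mathrm{dist}(p,q)\le\delta$.*

The argument has three steps. Starting from the corner, which the padding identifies, the discriminator locates each pixel and rules out repeated pixel values. It then uses these distinct values as random keys to evaluate global parities. Finally, the parities determine the image.

*Proof of Theorems 1 and 2.* Existence follows from Lemma 1(b) with $q=p$. Consider an $\varepsilon$-equilibrium, and define

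$$e_u=\sup\big\{\nu\big(\mathbf 1_A(x_u)D\big): A\text{ Borel},\ D\in\mathcal D_r,\ D\le1\big\}\in[0,1],\qquad e=\max_ue_u,$$

$$\sigma(t)=\inf_{J=1,2,\dots}\big(Jt+\omega(1/J)\big).$$

For a $\{0,1\}$-valued Borel function $\varphi$ of a patch, put $\chi_\varphi(x)=(-1)^{\sum_u\varphi(x[u])}$. Let $X=\sup_\varphi|\nu(\chi_\varphi)|$. Lemmas 2–4 in Appendix A show that

$$e_{(1,1)}\le6\sqrt\varepsilon,\qquad e_v\le10n\sqrt{\sigma(e_u)}\quad\text{if }\|u-v\|_\infty\le r, \tag{1}$$

$$X\le16n^52^d\big(\varepsilon+\sigma(e)\big), \tag{2}$$

$$\mathrm{dist}(p,q)\le\max\big\{1/J,\ \omega(1/J)+J^dX\big\}\quad\text{for every integer }J\ge1. \tag{3}$$

Suppose $\varepsilon=0$ and $\omega(0)=0$. Then $\omega(1/J)\to0$, so $\sigma(0)=0$. Thus (1) gives $e=0$, (2) gives $X=0$, and (3) gives $q=p$. This proves Theorem 1.

For Theorem 2, note that $\kappa\ge\omega(1)=1$. Taking $J=\lceil t^{-1/2}\rceil$ gives $\sigma(t)\le3\kappa\sqrt t$ for $t\le1$. So (1) yields $e_v\le18n\sqrt\kappa\,e_u^{1/4}$. Every pixel is reached from the corner in at most $j=\lceil n/r\rceil$ steps, and induction gives $e\le324n^2\kappa\,\varepsilon^{4^{-j}/2}$.

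Now take $J=\lceil2\kappa/\delta\rceil\le3\kappa/\delta$, so that $\omega(1/J)\le\delta/2$. By (2) and the hypothesis on $\varepsilon$,

$$J^dX\le880\,n^6\kappa^{3/2}(6\kappa/\delta)^d\,\varepsilon^{4^{-j-1}},\qquad \varepsilon^{4^{-j-1}}\le(\delta/\kappa)^{10d}.$$

Since $\kappa/\delta\ge2$ and $d\ge4$, we have $6\kappa/\delta\le(\kappa/\delta)^4$, $1760n^6\le(\kappa/\delta)^{5d}$ and $\kappa^{3/2}/\delta\le(\kappa/\delta)^d$. Hence $J^dX\le\delta/2$, and (3) concludes the proof. ∎

Some assumption on $p$ is necessary. Moving a dot within the interior of a large constant image changes no energy in $\mathcal D_r$.

### 2.3 Wallpaper equilibria

We say that $p$ *has a texture of side $k$* if it can be sampled as follows.

1. Draw a scene variable $z$ with any distribution. It determines a $k\times k$ square $T$ in the image, and all the pixels outside $T$.
2. Draw an independent i.i.d. field $(\zeta_w)_{w\in\mathbb Z^2}$. For $u\in T$, set $x_u=\Phi\big(z,(\zeta_{u+w})_{\|w\|_\infty\le r}\big)$, where $\Phi$ is a fixed measurable map.

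The position and style of the texture may be random, and the rest of the scene is arbitrary.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. If $p$ has a texture of side $k\ge Cr$, then there is a generator $q$ such that:*

*(a) every generated image contains a square of side at least $0.9k$ on which it is $12r$-periodic in both directions;*

*(b) $\mathbb E_qD\le(1+\varepsilon)\,\mathbb E_pD$ for all $D\in\mathcal D_r$, where $\varepsilon=\exp(-e^{ck/r})$.*

*In particular, $q$ and any constant energy in $[0,m]$ form an $\varepsilon$-equilibrium, for every margin $m$.*

If $p$ also has a density, then (a) makes $p$ and $q$ mutually singular.

Repeating a tile preserves the mean of $D^2$ and tends to increase its fluctuations, which lowers the mean of $D$. The discriminator can gain only from atypical configurations along the seam. We surround the wallpaper with rings of genuine texture, and show that each ring raises the bound on this gain to the power $4/3$.

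We first state this for an abstract i.i.d. field $(\xi_v)_{v\in\mathbb Z^2}$. A *plaquette* is a $2\times2$ square of sites. For $\ell$ divisible by 3, let $\Lambda_j=\{-j-1,\dots,\ell+j+1\}^2$. We call $\Lambda_{-1}=\{0,\dots,\ell\}^2$ the *core*. For $j\ge0$, let $a_j$ be the restriction of $\xi$ to the ring $\Lambda_j\setminus\Lambda_{j-1}$. For bounded measurable functions $\alpha,f\ge0$, set

$$F=\alpha(a_L)+\sum_{\text{plaquettes }\square\subset\Lambda_L}f(\xi_\square).$$

A tilde denotes the same quantity after replacing $\xi_v$ by $\xi_{v\bmod3}$ for every $v$ in the core. Given the rings, this replacement preserves the distribution of each single plaquette.

**Proposition 1.** *If $\ell$ exceeds an absolute constant and $1\le L\le\ell/4$, then*

$$\mathbb E\sqrt{\tilde F}\le\big(1+2\ell\, e^{-(4/3)^L}\big)\,\mathbb E\sqrt F .$$

*Proof.* Let $N=\ell^2$. For a plaquette function $g$, let $A[g]$ be its average over the $N$ plaquettes in the core. Let $B[g]$ be $N^{-1}$ times its sum over the other $4\ell+4$ plaquettes in $\Lambda_0$, and put $P[g]=A[g]+B[g]$. The claim is trivial if $f=0$ almost surely. Otherwise we rescale $f$ and $\alpha$ so that

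$$\mathbb E\sqrt{A[f]}=1. \tag{4}$$

Write $\mathbb E_a$ for expectation given $a_0=a$. Lemma 5 in Appendix B provides absolute constants $c_0\in(0,1]$ and $C_0$, and nonnegative functions $\Gamma(t)$ and $R(a,t)$, both nonincreasing in $t\ge1$, such that

$$\mathbb E_a\Big[\sqrt{s+P[f]}-\sqrt{s+\tilde P[f]}\Big]\ge c_0\Gamma(1+s)-R(a,1+s)\qquad(s\ge0), \tag{5}$$

$$\mathbb E R(a_0,t)\le C_0\ell^{-1/2}\Gamma(t),\qquad\Gamma(\lambda t)\ge\lambda^{-3/2}\Gamma(t)\ \ (\lambda\ge1),\qquad\Gamma(1)\le2\ell. \tag{6}$$

*The cost of a ring.* For $1\le j\le L$, let $\rho_j$ be $N^{-1}$ times the sum of $f$ over the plaquettes contained in $\Lambda_j$ but not in $\Lambda_{j-1}$. It depends only on $a_j$ and $a_{j-1}$.

The quantity $A[f]$ is a sum of $\ell$ identically distributed rows. By Cauchy–Schwarz and (4), the square root of one row has mean at most $\ell^{-1/2}$, and the same holds for columns. The plaquettes of $\rho_j$ are covered by eight straight runs of length at most $\ell$. Hence, for large $\ell$,

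$$\mathbb E\sqrt{\rho_j}\le8\ell^{-1/2}\le1/8. \tag{7}$$

*Integrating out the rings.* Put $t_j=1+\alpha(a_L)/N+\rho_L+\dots+\rho_{j+1}$, which depends only on $a_j,\dots,a_L$. Then $F/N=t_0-1+P[f]$. We have $R(a_0,t_0)\le R(a_0,t_1)$, and $a_0$ is independent of $t_1$. So (5) and (6) give

$$\Delta:=\mathbb E\sqrt{F/N}-\mathbb E\sqrt{\tilde F/N}\ \ge\ c_0\,\mathbb E\big[\Gamma(t_0)-\beta_0\Gamma(t_1)\big],\qquad\beta_0=\frac{C_0}{c_0\sqrt\ell}.$$

Let $\theta_j=(1+\rho_j)^{-3/2}$. Define functions $w_j$ of $a_j$ by $w_0=1$ and

$$w_{j+1}=\mathbb E\big[\theta_{j+1}w_j^+\mid a_{j+1}\big]-\beta_j,\qquad\beta_{j+1}=\mathbb E\,w_{j+1}^- ,$$

where $w^\pm=\max(\pm w,0)$. By (6), $\Gamma(t_{j+1})\ge\Gamma(t_j)\ge\theta_{j+1}\Gamma(t_{j+1})$. Integrating out $a_0,a_1,\dots$ in turn therefore gives

$$\Delta/c_0\ge\mathbb E[\Gamma(t_1)w_1]\ge\dots\ge\mathbb E[\Gamma(t_L)w_L]\ge-2\ell\beta_L. \tag{8}$$

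*The decay of $\beta_j$.* Let $\lambda_j=24^{-j}$. We prove by induction that

$$\Pr(w_j\ge\lambda_j)\ge\tfrac12,\qquad30^3\beta_j/\lambda_j\le e^{-(4/3)^j}. \tag{9}$$

This holds for $j=0$ when $\ell$ is large. Assume it for $j$, and let $\tau\ge1$. By (7) and Markov's inequality, $\Pr(\rho_{j+1}>\tau\mid a_{j+1})\le1/4$ outside a set of probability at most $\tau^{-1/2}/2$. For $a_{j+1}$ outside that set, the events $\rho_{j+1}\le\tau$ and $w_j\ge\lambda_j$ hold together with conditional probability at least $1/4$. Thus

$$w_{j+1}\ge\tfrac14(1+\tau)^{-3/2}\lambda_j-\beta_j\ge\tfrac1{12}\tau^{-3/2}\lambda_j-\beta_j .$$

Since $\beta_j\le\lambda_j/24$, the choice $\tau=1$ proves the first half of (9) for $j+1$.

If $\beta_j=0$, then $\beta_{j+1}=0$. Otherwise choose $\tau=(\lambda_j/(12\beta_j))^{2/3}\ge1$. Then $w_{j+1}\ge0$ outside the exceptional set, while $w_{j+1}\ge-\beta_j$ everywhere. Hence

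$$\beta_{j+1}\le\frac{\beta_j}2\Big(\frac{12\beta_j}{\lambda_j}\Big)^{1/3},\qquad\text{so}\qquad\frac{\beta_{j+1}}{\lambda_{j+1}}\le30\Big(\frac{\beta_j}{\lambda_j}\Big)^{4/3}.$$

This proves the second half. The proposition follows from (8), (9) and $\mathbb E\sqrt{F/N}\ge1$. ∎

*Proof of Theorem 3.* Condition on $z$. Divide the noise field into $4r\times4r$ blocks aligned with a corner of $T$, and let $\xi_v$ be the noise in block $v$. Put $b=\lfloor k/(4r)\rfloor$ and $L=\lfloor b/100\rfloor$. Let $\ell$ be the largest multiple of 3 with $\ell+2L+3\le b$, and index the blocks so that those of $\Lambda_L$ lie in $T$.

The generator samples as $p$ does, except that it replaces $\xi_v$ by $\xi_{v\bmod3}$ in the core. Its images are $12r$-periodic on a square of side $4r(\ell+1)-2r$. This is at least $0.9k$ when $k/r$ is large, which proves (a).

The term of $D^2$ at pixel $u$ depends only on the noise in $u+[-2r,2r]^2$. That set lies in the plaquette whose lowest-indexed block contains $u-(2r,2r)$, and we assign the term to this plaquette. For plaquettes inside $\Lambda_L$, the assigned terms add up to one and the same function of the four blocks. No other plaquette meets $\Lambda_{L-1}$.

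After also conditioning on the noise outside $\Lambda_L$, the variable $D^2$ therefore has the form $F$ under $p$ and $\tilde F$ under $q$. Apply Proposition 1 and average over the conditioning. For suitable $c$ and $C$ we have $2\ell e^{-(4/3)^L}\le\exp(-e^{ck/r})$, which proves (b). The last assertion is Lemma 1(b). ∎

### 2.4 The order of the required precision

Let $p$ be white noise, that is, the uniform distribution on images. Let $\varepsilon^*(n,r)$ be the supremum of the $\varepsilon$ for which every $\varepsilon$-equilibrium has $\mathrm{dist}(p,q)\le1/200$.

**Theorem 4.** *For white noise and $3\le2r+1<n$,*

$$\log\log\frac1{\varepsilon^*(n,r)}=\Theta\Big(\frac nr+\log n\Big),$$

*with absolute implied constants.*

*Proof.* The upper bound is Theorem 2 with $\kappa=n^4$.

When $n\ge Cr$, apply Theorem 3 with $k=n$. Under $q$, two fixed pixels are always equal. Under $p$, they are within $0.02$ of each other with probability at most $0.04$. So $\mathrm{dist}(p,q)\ge0.01$, and $\log\log(1/\varepsilon^*)\ge cn/r$.

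It remains to prove $\varepsilon^*\le11^{-n/2}$. This gives $\log\log(1/\varepsilon^*)\ge\log n$, which also covers the case $n<Cr$.

Quantize each pixel into 121 equal cells. Identify the quantized columns with $\mathbb F^2$, where $\mathbb F$ is the field of order $11^n$. Let $q$ be $p$ conditioned on the event that the quantized first and last columns differ by a point of $\{(s,s^2):s\in\mathbb F\}$. Write $dq/dp=1+g$.

The conditioning event has probability $11^{-n}$. The images within sup-distance $1/121$ of it have probability at most $3^{2n}11^{-n}<1/2$, since $n\ge4$. Thus $\mathrm{dist}(p,q)\ge1/121$.

The function $g$ has mean zero given either of the two columns. As a convolution kernel on $\mathbb F^2$, its nonzero eigenvalues are normalized quadratic Gauss sums, of modulus $11^{-n/2}$.

Fix all the other columns. No patch meets both outer columns, so $D^2=F_1+F_2$, where each $F_i\ge0$ depends on only one of them. For $t>0$, put $Y_i=1-e^{-tF_i}$ and $Y=1-e^{-tD^2}=Y_1+Y_2-Y_1Y_2$. Since $Y_i^2\le Y$,

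$$\mathbb E[gY]=-\mathbb E[gY_1Y_2]\le11^{-n/2}\|Y_1\|_2\|Y_2\|_2\le11^{-n/2}\,\mathbb EY .$$

Average over the other columns and integrate in $t$, using

$$\sqrt y=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-ty})\,t^{-3/2}\,dt. \tag{10}$$

We obtain $\mathbb E_qD\le(1+11^{-n/2})\mathbb E_pD$, and Lemma 1(b) applies. ∎

The condition $2r+1<n$ cannot be dropped. Otherwise a central patch, recognizable by its padding, contains the whole image. Every bounded energy is then available, and Lemma 1(a) gives $\varepsilon^*\ge1/400$.

### 2.5 Other discriminators

The proofs show which design choices are responsible for these results.

- **The square root gives exact recovery.** With the squared error or the $\ell_1$ error, the energies are the sums $\sum_uf(x[u])$. The wallpaper generator preserves the distribution of every patch, so it becomes an exact equilibrium.
- **Weight sharing gives the second exponential.** If $f$ may depend on $u$, the discriminator can choose the edge bits of Lemma 3 itself. Then $X\le8n^22^d\varepsilon$, and by (3) a precision of $(\delta/\kappa)^{O(n^2)}$ suffices in Theorem 2.
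- **Strides do not remove the barrier.** Suppose $f$ may depend on $u$ modulo a stride that divides $r$. Translation by a block preserves this dependence, so the proof of Theorem 3 is unchanged.

## 3 Related work

For unrestricted energies, Arjovsky et al. (2017) showed that an optimal EBGAN discriminator makes the generator minimize total variation. Liu et al. (2017) interpret restricted discriminators as moment matching. Zhang et al. (2018) show that a class with dense linear span identifies the data under a two-sided objective. Here the constraint is one-sided, so it defines a stochastic order, as in Domingo-Enrich et al. (2023). Theorem 3 exploits this one-sidedness.

The closest lower bound is that of Arora et al. (2017), who fool a discriminator with few parameters by subsampling the data. The resulting error is an inverse power of the sample size. A sample of size $\exp(O(n^2))$ is already within any fixed distance of the data, so that argument stops at a single exponential. Our bound is doubly exponential and does not limit the number of parameters.

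Patch discriminators were developed by Li & Wand (2016), Jetchev et al. (2016) and Isola et al. (2017). The closest positive result is due to Ding et al. (2021). They control a global divergence by local ones when the data and the generator share a graphical model. Theorem 1 assumes no Markov property of either distribution.

Several ingredients come from elsewhere. Islam et al. (2020) and Kayhan & van Gemert (2020) observed that padding reveals position. The edge bits of Lemma 3 are those of Chaum's (1988) dining cryptographers protocol. Lemma 4 is an easy case of shotgun assembly (Mossel & Ross, 2019). The singly exponential example in Theorem 4 is an expander mixing argument (Alon & Chung, 1988). Exponents that deteriorate geometrically along a chain also occur in Sturm's (2000) error bounds for linear matrix inequalities.

## 4 Outlook

For data with a density, the optimality theorem of EBGAN holds with a $3\times3$ receptive field. On white noise, however, the number of bits of precision it requires grows exponentially with the ratio of resolution to receptive field.

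These results concern equilibria and say nothing about which ones training finds. The constant $C$ in Theorem 3 is very large, so we draw no numerical conclusion about $256\times256$ networks. Inequality (b) of that theorem holds for every narrower auto-encoder, but the constant equilibrium energies and Theorems 1 and 2 use unrestricted channels. It remains open whether the barrier extends to all rapidly mixing Markov random fields.

## References

- Alon, N. and Chung, F. Explicit construction of linear sized tolerant networks. *Discrete Mathematics*, 1988.
- Arjovsky, M., Chintala, S. and Bottou, L. Wasserstein GAN. arXiv:1701.07875, 2017.
- Arora, S., Ge, R., Liang, Y., Ma, T. and Zhang, Y. Generalization and equilibrium in generative adversarial nets. *ICML*, 2017.
- Chaum, D. The dining cryptographers problem. *Journal of Cryptology*, 1988.
- Ding, M., Daskalakis, C. and Feizi, S. GANs with conditional independence graphs: on subadditivity of probability divergences. *AISTATS*, 2021.
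- Domingo-Enrich, C., Schiff, Y. and Mroueh, Y. Learning with stochastic orders. *ICLR*, 2023.
- Islam, M. A., Jia, S. and Bruce, N. How much position information do convolutional neural networks encode? *ICLR*, 2020.
- Isola, P., Zhu, J.-Y., Zhou, T. and Efros, A. Image-to-image translation with conditional adversarial networks. *CVPR*, 2017.
- Jetchev, N., Bergmann, U. and Vollgraf, R. Texture synthesis with spatial generative adversarial networks. arXiv:1611.08207, 2016.
- Kayhan, O. S. and van Gemert, J. On translation invariance in CNNs: convolutional layers can exploit absolute spatial location. *CVPR*, 2020.
- Li, C. and Wand, M. Precomputed real-time texture synthesis with Markovian generative adversarial networks. *ECCV*, 2016.
- Liu, S., Bousquet, O. and Chaudhuri, K. Approximation and convergence properties of generative adversarial learning. *NeurIPS*, 2017.
- Mossel, E. and Ross, N. Shotgun assembly of labeled graphs. *IEEE Transactions on Network Science and Engineering*, 2019.
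- Steele, J. M. An Efron–Stein inequality for nonsymmetric statistics. *Annals of Statistics*, 1986.
- Sturm, J. Error bounds for linear matrix inequalities. *SIAM Journal on Optimization*, 2000.
- Zhang, P., Liu, Q., Zhou, D., Xu, T. and He, X. On the discrimination-generalization tradeoff in GANs. *ICLR*, 2018.
- Zhao, J., Mathieu, M. and LeCun, Y. Energy-based generative adversarial networks. *ICLR*, 2017. arXiv:1609.03126.

## A Appendix: Technical points of section 2.2

Fix an $\varepsilon$-equilibrium. For an integer $J\ge1$, divide $(0,1]$ into $J$ equal cells. Let $Z_u$ be the event that another pixel lies in the same cell as $x_u$. Put $\tau_u=Je_u+\omega(1/J)$.

**Lemma 2.** *We have $p(Z_u)+q(Z_u)\le4n\tau_u$, and the inequalities (1) hold.*

*Proof.* For a cell $I$, the energy $D_I=\sqrt{\#\{w:x_w\in I\}}$ belongs to $\mathcal D_r$ and is at most $n$. Hence $G=\sum_I\mathbf 1_I(x_u)D_I$ satisfies $\nu(G)\le Jne_u$. Moreover,

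$$(\sqrt2-1)\mathbf 1_{Z_u}\le G-1\le n\mathbf 1_{Z_u},\qquad p(Z_u)\le\omega(1/J).$$

So $q(Z_u)\le3n\tau_u$, which gives the first claim.

Next, suppose that for some pixel $v$ and some $\lambda\ge0$,

$$\nu\Big(\sqrt{D^2+s^2\mathbf 1_B(x_v)}\Big)\le\lambda s \tag{11}$$

for all Borel $B\subset(0,1]$, all $s\ge1$, and all $D\in\mathcal D_r$ with $D\le1$. We claim that $e_v\le3\sqrt\lambda$.

Taking $D=0$, $s=1$ and $B=A$ gives $\nu(\mathbf 1_A(x_v))\le\lambda$. For $B=A^c$, the function in (11) equals $\mathbf 1_A(x_v)D+s-s\mathbf 1_A(x_v)$ plus an error with values in $[0,1/(2s)]$. Therefore

$$\nu(\mathbf 1_A(x_v)D)\le2\lambda s+\frac1{2s}.$$

Take $s=\lambda^{-1/2}$ if $0<\lambda\le1$, and let $s\to\infty$ if $\lambda=0$. The claim is trivial if $\lambda>1$.

The patch at $(1,1)$ is the only one with zeros at both offsets $(-1,0)$ and $(0,-1)$. So for $v=(1,1)$, the function in (11) belongs to $\mathcal D_r$. It is at most $\sqrt2s$, and Lemma 1(a) gives (11) with $\lambda=3\varepsilon$. This proves the first inequality in (1).

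Now let $\|u-v\|_\infty\le r$. For each cell $I$, the energy

$$D'_I=\sqrt{D^2+s^2\,\#\{w:x_w\in I,\ x_{w+v-u}\in B\}}$$

belongs to $\mathcal D_r$ and is at most $2sn$. Outside $Z_u$, the function $\sum_I\mathbf 1_I(x_u)D'_I$ equals the function in (11), and both take values in $[0,2sn]$. The left side of (11) is thus at most

$$2sn(Je_u+4n\tau_u)\le10n^2\tau_us.$$

Hence $e_v\le10n\sqrt{\tau_u}$. Taking the infimum over $J$ finishes the proof. ∎

**Lemma 3.** *Inequality (2) holds.*

*Proof.* Draw an independent fair bit for each pair consisting of a cell and a coordinate direction. Give each edge of the pixel grid the bit indexed by its direction and by the cell of the pixel at its lower endpoint. Let $b_u$ be the sum modulo 2 of $\varphi(x[u])$ and the bits on the edges at $u$.

For any fixed table of bits, $b_u$ is a function of $x[u]$ that does not depend on $u$, because the padding shows which edges exist. So $D=\sqrt{\sum_ub_u}$ belongs to $\mathcal D_r$, and $\nu(D)\le2\varepsilon n$.

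Fix an image $x\notin Z=\bigcup_uZ_u$. Its edge bits are independent. Since the grid is connected, $(b_u)$ is uniform among the bit vectors with $(-1)^{\sum b_u}=\chi_\varphi(x)$. The mean of $D(x)$ over the table is therefore

$$2^{-d}\sum_{j=0}^d\binom dj\big(1+(-1)^j\chi_\varphi(x)\big)\sqrt j=\gamma_0-\gamma\,\chi_\varphi(x),$$

where $\gamma_0$ and $\gamma$ depend only on $d$. By (10),

$$\gamma=\frac{2^{-d}}{2\sqrt\pi}\int_0^\infty(1-e^{-t})^dt^{-3/2}\,dt\ge\frac{2^{-d}}{4n},$$

since $(1-e^{-t})^d\ge1/2$ for $t\ge d$.

On $Z$, both the mean of $D$ and $\gamma_0-\gamma\chi_\varphi$ lie in $[0,n]$. By Lemma 2, $p(Z)+q(Z)\le4n^3(Je+\omega(1/J))$. Averaging over the table and taking the infimum over $J$ gives

$$-\gamma\,\nu(\chi_\varphi)\le2\varepsilon n+4n^4\sigma(e).$$

Flipping $\varphi$ on the patches with the padding pattern of $(1,1)$ changes the sign of $\chi_\varphi$. The bound therefore holds with both signs, and (2) follows. ∎

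**Lemma 4.** *Inequality (3) holds.*

*Proof.* Let $\hat x$ be the image with each pixel replaced by the index of its cell, and with the padding kept at 0. Fix an image $y$ whose pixels lie in distinct cells. Let $\varphi$ be a uniformly random $\{0,1\}$-valued function of the quantized patch. Then $\mathbb E_\varphi[\chi_\varphi(x)\chi_\varphi(y)]$ equals 1 if every quantized patch occurs with the same parity in $\hat x$ and $\hat y$. Otherwise it equals 0.

The $d$ patches of $\hat y$ are distinct. Equal parities thus force $\hat x$ to have exactly the same patches, and in particular the same corner patch. If $\hat x_u=\hat y_u$, then $\hat x[u]=\hat y[u]$, because $\hat y$ has only one patch with that center. Agreement spreads from the corner, so $\hat x=\hat y$.

It follows that $|q(\hat x=\hat y)-p(\hat x=\hat y)|\le X$. There are at most $J^d$ such quantized images, and all others have total mass at most $\omega(1/J)$ under $p$. The quantized distributions are therefore within total variation $\omega(1/J)+J^dX$. An optimal coupling of them gives (3). ∎

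## B Appendix: Technical points of section 2.3

We keep the notation and the normalization (4) of Proposition 1. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $\ell$ is assumed large.

Write $S[g]=\tilde A[g]$. This is the average of $g$ over the nine plaquettes of the torus $(\mathbb Z/3)^2$. Let $y=f(\xi_\square)$ be the value on one core plaquette. Concavity and (4) give $\mathbb E\sqrt y\le1$. With $K=30000$ and $\wedge$ denoting the minimum, define

$$\psi_t(y)=\mathbf 1_{y>K}\min\big\{y^2t^{-3/2},\ yt^{-1/2},\ \ell\sqrt y\big\},$$

$$\Gamma(t)=t^{-3/2}\operatorname{Var}S[f\wedge K]+\mathbb E\psi_t(y),\qquad\Psi(a,t)=\mathbb E_aB[\psi_t\circ f],$$

$$R(a,t)=C_1\Big(t^{-3/2}\operatorname{Var}_aP[f\wedge K]+\ell^{1/2}\Psi(a,t)+\ell^{-1/2}\Gamma(t)\Big).$$

All of these are nonnegative and nonincreasing in $t$.

We use the Efron–Stein inequality (Steele, 1986). It states that a square-integrable function $Z$ of independent variables satisfies

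$$\operatorname{Var}Z\le\sum_i\mathbb E\operatorname{Var}(Z\mid\text{all variables but the }i\text{-th}).$$

**Lemma 5.** *For suitable absolute constants $c_0,C_0,C_1$, these functions satisfy (5) and (6).*

*Proof.* **Step 1: proof of (6).** The scaling inequality for $\Gamma$ holds term by term. Also $\Gamma(1)\le K^2+\ell\le2\ell$, and $\mathbb E\Psi(a_0,t)\le8\Gamma(t)/\ell$.

For a bounded plaquette function $g$, let $I(g)$ be the expected variance of $S[g]$ given all torus sites except $(1,1)$. By symmetry and Efron–Stein,

$$I(g)\le\operatorname{Var}S[g]\le9I(g).$$

The only core sites appearing in $B$ have a coordinate equal to $0$ or $\ell$. So $\tilde B[g]$ does not depend on $\xi_{(1,1)}$, and for every $a$,

$$\operatorname{Var}_a\tilde P[g]\ge I(g)\ge\tfrac19\operatorname{Var}S[g]. \tag{12}$$

Each core site lies in four plaquettes of $P$. They fill a $3\times3$ square, exactly as for the torus site $(1,1)$. Apply Efron–Stein given $a_0$, and then average over $a_0$:

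$$\mathbb E\operatorname{Var}_{a_0}P[g]\le\frac{81(\ell+1)^2}{N^2}I(g)\lesssim\frac{\operatorname{Var}S[g]}N .$$

Taking $g=f\wedge K$ completes the proof of (6).

**Step 2: truncation.** Fix $s\ge0$, and put $t=1+s$ and $M=Kt$. From now on,

$$g=f\wedge M,\qquad h=f-g,\qquad g_0=f\wedge K,\qquad g_1=g-g_0,$$

$$W=\mathbb E\big[\mathbf 1_{y>K}(y\wedge M)^2\big],\qquad H=\mathbb E\frac{(y-M)^+}{\sqrt{t+y/N}}.$$

Considering $y\le t$ and $y>t$ separately shows that

$$\mathbf 1_{y>K}(y\wedge M)^2\le K^2t^{3/2}\psi_t(y). \tag{13}$$

The left side dominates $g_1^2$. We also have

$$\psi_t(y)=\frac y{\sqrt{\max(t,y/N)}}\qquad\text{for }y>M. \tag{14}$$

We claim that

$$t^{-3/2}\operatorname{Var}S[g]\ \lesssim\ \Gamma(t)\ \lesssim\ t^{-3/2}\operatorname{Var}S[g]+H. \tag{15}$$

The standard deviations of $S[g]$ and $S[g_0]$ differ by at most $\sqrt W$. Together with (13), this gives the first inequality.

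For the second, let $S'$ be an independent copy of $S[g]$. By Markov's inequality, $\Pr(S'>K/18)\le9\sqrt{18/K}<1/2$. If the value $y$ on a fixed torus plaquette exceeds $K$ and $S'\le K/18$, then $S[g]-S'\ge(y\wedge M)/18$. Hence $W\lesssim\operatorname{Var}S[g]$, and so $\operatorname{Var}S[g_0]\lesssim\operatorname{Var}S[g]$. Finally, splitting at $y=2M$ and using (14) gives $\mathbb E\psi_t(y)\le4t^{-3/2}W+3H$. This proves (15).

Let $\mu=\mathbb E(y\wedge M)$. We claim that

$$\text{either}\quad s+\mu\ge t/8,\qquad\text{or}\quad t\le8/7\ \text{ and }\ \Gamma(t)\gtrsim1. \tag{16}$$

If the first case fails, then $s<1/7$ and $\mu<1/4$. Split the values of $f$ at $K$ and at $N$. By (4), subadditivity of the square root and Jensen's inequality,

$$1\le\sqrt\mu+\sqrt{\mathbb E[y\mathbf 1_{K<y\le N}]}+\ell\,\mathbb E[\sqrt y\,\mathbf 1_{y>N}]\le\tfrac12+\sqrt{\Gamma(1)}+\Gamma(1).$$

Thus $\Gamma(1)\ge1/8$, and the scaling inequality gives the second case.

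**Step 3: the truncated part.** For a bounded random variable $Z\ge0$ with mean $\bar Z>0$, the Jensen gap is

$$\mathcal J(Z)=\sqrt{\bar Z}-\mathbb E\sqrt Z=\frac1{2\sqrt{\bar Z}}\,\mathbb E\frac{(Z-\bar Z)^2}{(\sqrt Z+\sqrt{\bar Z})^2}.$$

It satisfies

$$\frac{\operatorname{Var}Z}{8\|Z\|_\infty^{3/2}}\le\mathcal J(Z)\le\min\Big\{\frac{\operatorname{Var}Z}{2\bar Z^{3/2}},\ (\operatorname{Var}Z)^{1/4}\Big\}.$$

If $\bar Z=0$, both the gap and the variance vanish.

Given $a_0=a$, the variables $P[g]$ and $\tilde P[g]$ lie in $[0,2M]$ and have the same mean, which is at least $\mu$. By (12),

$$\mathcal J(s+\tilde P[g])\gtrsim t^{-3/2}\operatorname{Var}S[g].$$

Each plaquette overlaps eight others, so (13) gives $\operatorname{Var}_aP[g_1]\lesssim t^{3/2}(\Gamma(t)+\Psi(a,t))/N$. In the first case of (16), it follows that

$$\mathcal J(s+P[g])\lesssim t^{-3/2}\operatorname{Var}_aP[g_0]+\frac{\Gamma(t)+\Psi(a,t)}N.$$

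In the second case, $\mathcal J(s+P[g])\lesssim(M^2/N)^{1/4}\lesssim\ell^{-1/2}\Gamma(t)$. So, for $C_1$ large and an absolute $c_1>0$,

$$\mathbb E_a\Big[\sqrt{s+P[g]}-\sqrt{s+\tilde P[g]}\Big]\ge c_1t^{-3/2}\operatorname{Var}S[g]-\tfrac12R(a,t). \tag{17}$$

**Step 4: restoring $h$ for the data.** Choose at least $N/4$ pairwise disjoint plaquettes in the core, and let $Y$ be $N^{-1}$ times the sum of $h$ over them. Then

$$\sqrt{s+P[f]}-\sqrt{s+P[g]}\ge\frac Y{2\sqrt{s+P[g]+Y}}.$$

Consider one chosen plaquette, with value $y$. Let $A'$ be the part of $A[f]$ coming from plaquettes disjoint from it. Then $A'$ is independent of $y$, and $\mathbb E\sqrt{A'}\le1$. None of the overlapping plaquettes is chosen, so

$$s+P[g]+Y\le s+\frac{(4\ell+12)M}N+\frac yN+A'\le2t+\frac yN+A'.$$

By Jensen's inequality,

$$\mathbb E\big[(2t+y/N+A')^{-1/2}\mid y\big]\ge\frac1{\sqrt{2t+y/N}+1}\ge\frac2{5\sqrt{t+y/N}}.$$

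Summing over the chosen plaquettes gives

$$\mathbb E_a\Big[\sqrt{s+P[f]}-\sqrt{s+P[g]}\Big]\ge H/20. \tag{18}$$

**Step 5: restoring $h$ for the wallpaper.** Starting from $s+\tilde P[g]$, we add $S[h]$ and then $\tilde B[h]$.

The first addition raises the square root by at most $S[h]/\sqrt{S[f]}$, with the convention $0/0=0$. We have $S[f]\ge y/9$ for the value $y$ on each torus plaquette. Also $t+y/N\le2y/K$ when $y>M$. The mean increase is thus at most

$$3\,\mathbb E\frac{(y-M)^+}{\sqrt y}\le3\sqrt{2/K}\,H\le H/40.$$

The second increase is $\sqrt{w+u}-\sqrt w$, where $u=\tilde B[h]$ and $w\ge s+S[g]$. There are two cases.

- If $\max(u,w)\ge t/\ell$, then $w+u\ge(t+u)/(2\ell)$, and the increase is at most $\sqrt{2\ell}\,u/\sqrt{t+u}$. The map $u\mapsto u/\sqrt{t+u}$ is increasing and subadditive. By (14), the increase is therefore at most $\sqrt{2\ell}\,\tilde B[\psi_t\circ f]$, whose mean is $\sqrt{2\ell}\,\Psi(a,t)$.
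- Otherwise the increase is at most $\sqrt{t/\ell}$, and $s+S[g]<t/16$. We have $\sqrt t\,\Pr(s+S[g]<t/16)\lesssim\Gamma(t)$. In the first case of (16), this follows from Chebyshev's inequality and (15). In the second case it is immediate.

For $C_1$ large, we conclude that

$$\mathbb E_a\Big[\sqrt{s+\tilde P[f]}-\sqrt{s+\tilde P[g]}\Big]\le H/40+\tfrac12R(a,t). \tag{19}$$

Add (17) and (18), and subtract (19). The left side of (5) is then at least

$$c_1t^{-3/2}\operatorname{Var}S[g]+H/40-R(a,t).$$

By (15), this is at least $c_0\Gamma(t)-R(a,t)$. ∎
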